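\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\renewcommand{\theexample}{1(\alph{example})}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Maximum Strong Independent Sets in Hypergraphs:\\ A Short Proof of Greedy Attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}
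\maketitle

\begin{abstract}
We consider the problem of choosing as many vertices of a finite hypergraph as possible with no two in a common hyperedge. Wu and Cong proved that, under three incidence conditions, their layered greedy algorithm returns a prescribed optimal set whose size equals a dominance-reduced block-weight bound. We give a shorter proof, consisting of one count on the original hypergraph and an inspection of the first wrong greedy choice. It uses no exchange argument and never transfers the optimum or the greedy run to a reduced instance. It also shows that a hypothesis on how dominated vertices are clustered can be dropped. The same count yields the weight-1, sharpening, puncturing, and covering bounds together. We add short proofs of the covering fixed-point property and the witness-matching bound.
\end{abstract}

\noindent\textbf{ACM CCS:} Mathematics of computing---Hypergraphs; Combinatorial optimization.

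\section{Introduction}

A set of vertices in a hypergraph is strongly independent if no two of them lie in a common hyperedge, or block. Call the set of blocks through a vertex its support. Finding a maximum strong independent set then amounts to packing as many disjoint supports as possible.

Motivated by document deduplication, Wu and Cong \cite{wc} study this problem through exact reductions, upper bounds, and a greedy clustering algorithm. The three strands meet in their greedy attainment theorem \cite[Theorem~9]{wc}. It gives conditions under which the greedy output $R_G$ is a prescribed set and
\[
|R_G|=U(\cB^-)=\alpha(\cB).
\]
Here $\alpha(\cB)$ is the optimum, and $U(\cB^-)$ is a sum of reciprocal block weights computed after some dominated vertices are deleted. Their paper does not designate a main theorem, and we take this one as the main result. We know of no proof other than theirs.

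This paper gives a simpler proof, under a weaker hypothesis (Theorem~\ref{thm:main}). Two observations guide it. First, a nonnegative weighting that gives total at least one to a support does the same for every larger support. Dominated vertices can therefore be counted where they are, with no need to exchange them out of an optimum. Second, at the first wrong greedy choice, every prescribed vertex in conflict with that choice is still available. This one fact excludes both the dominated vertices and the competitors that meet a lower layer, which are treated separately in \cite{wc}.

The underlying tools are classical. The closed-form bound $\alpha(\cB)\le U(\cB)$ of \cite[Theorem~5]{wc} is known in coding theory as the local degree bound. Kulkarni and Kiyavash \cite{kk} used it for deletion codes, and Cullina and Kiyavash \cite[Definition~5 and Lemma~1]{ck} state it for arbitrary incidence matrices; see also \cite{fvy}. Its proof is already a single double count. Our Lemma~\ref{lem:count} repeats that count, and we do not claim to simplify the closed-form bound itself. Examining a first disagreement is the usual way to prove that an acyclic digraph has only one kernel, a result of von Neumann and Morgenstern \cite{vnm}. The fact that prescribed roots cannot remove one another is also used in \cite{wc}. Our contribution is to show that these ingredients suffice. Table~\ref{tab:compare} lists the steps that they replace.

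\begin{table}[ht]
\centering
\caption{The two proofs of greedy attainment.}
\label{tab:compare}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.16\textwidth}>{\raggedright\arraybackslash}p{0.46\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Part & Wu and Cong \cite{wc} & This paper\\
\midrule
Optimal value & Prove a dominance exchange (Theorem~1(i)), iterate it over the deleted vertices, and count in the reduced family (Theorem~4). & Count once, in the original family.\\
\midrule
Greedy output & Transfer the run to the reduced family, resolve the prescribed supports in turn, and trace the removal of competitors in earlier layers. & Compare degrees at one step of the original run.\\
\midrule
Hypothesis on deleted vertices & Each is clustered to a prescribed vertex that dominates it, before it can become a root. & Each is dominated by a prescribed vertex.\\
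\bottomrule
\end{tabular}
\end{table}

The main proof uses only Lemma~\ref{lem:count} and Section~\ref{sec:greedy}. Sections~\ref{sec:residual} and~\ref{sec:witness} treat other certificates from \cite{wc}. None of the proofs relies on a cited result.

\section{Problem Formulation and Preliminaries}

Let $\cB=(B_1,\dots,B_M)$ be an indexed family of nonempty finite sets, called blocks, with union $V$.

\begin{definition}[Support, conflict, and feasibility]
The support of $v\in V$ is $I(v):=\{i:v\in B_i\}$, and its degree is $d(v):=|I(v)|$. Two distinct vertices \emph{conflict} if their supports meet, and are \emph{twins} if their supports are equal. A set of vertices is \emph{feasible} if no two of its members conflict. The largest size of a feasible set is $\alpha(\cB)$.
\end{definition}

\begin{definition}[Block weight and closed-form value]
Set
\[
w(B_i):=\min_{v\in B_i}d(v),
\qquad
U(\cB):=\sum_{i=1}^M\frac1{w(B_i)}.
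\]
For any other family $\cF$, the value $U(\cF)$ is computed from the degrees in $\cF$.
\end{definition}

As in \cite{wc}, blocks keep their indices when vertices are deleted. Empty blocks are dropped, and blocks that become equal are not merged. Hence deleting vertices changes neither the support nor the degree of a surviving vertex.

\begin{example}[Running example: supports and weights]
Take $M=11$ and vertices $a,b,c,v$ with
\[
I(a)=\{1,2\},\quad I(b)=\{3,4,5\},\quad I(c)=\{6,\dots,11\},\quad I(v)=\{2,\dots,6\}.
\]
Add vertices $p_1,\dots,p_{11}$, where $p_k$ lies in every block except $B_k$. These ensure that no block contains another, a convention of \cite{wc} that our proofs do not need. The weight of $B_6$ is $d(v)=5$, and
\[
U(\cB)=\frac22+\frac33+\frac15+\frac56=\frac{91}{30}.
\]
\end{example}

\section{Bounds and Certificates}

\subsection{The Reciprocal-Weight Count}

Let $\cS$ be a family of nonempty subsets of $\{1,\dots,M\}$. Define
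\[
y_i:=\max\{1/|S|: i\in S\in\cS\},
\qquad
Y(\cS):=\sum_{i=1}^M y_i,
\]
where $y_i=0$ if no member of $\cS$ contains $i$. If $\cS$ is the family of supports of a block family $\cF$, then $Y(\cS)=U(\cF)$ by definition.

\begin{lemma}[Counting with subsets of supports]
\label{lem:count}
If $I(v)$ contains a member of $\cS$ for every $v\in V$, then $\alpha(\cB)\le Y(\cS)$.
\end{lemma}

\begin{proof}
The nonnegative numbers $y_i$ sum to at least $|S|\cdot(1/|S|)=1$ on each $S\in\cS$, and hence on each support. The members of a feasible set have disjoint supports, so there are at most $\sum_i y_i$ of them.
\end{proof}

\subsection{Sharpening, Puncturing, and Covering Certificates}
\label{sec:residual}

Start with $\cC=\cB$ and $q=0$, and apply any sequence of the following operations. Supports and weights refer to the current family $\cC$.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item \textbf{Sharpen.} Delete a vertex whose support contains the support of another vertex.
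\item \textbf{Puncture.} Delete a block, provided each of its vertices lies in some other block.
\item \textbf{Preclude.} Choose a block of weight $1$, delete its vertices from all blocks, and increase $q$ by one.
\end{enumerate}

\begin{corollary}[Residual certificates]
\label{cor:residual}
At every stage, $\alpha(\cB)\le q+U(\cC)$.
\end{corollary}

\begin{proof}
Let $\cS$ consist of the current supports and the singleton $\{i\}$ for each precluded index $i$. Puncturing can only shrink members of $\cS$, and leaves them nonempty. The other operations discard only members that contain a retained member. Thus every original support always contains a member of $\cS$, and Lemma~\ref{lem:count} applies. A precluded index lies in no current support, so $Y(\cS)=q+U(\cC)$.
\end{proof}

The empty sequence gives the closed-form bound. Precluding the original weight-1 blocks gives the bound of \cite[Corollary~2]{wc}. Puncturing down to a subfamily $\cB^\star$ that covers $V$ gives $\alpha(\cB)\le U(\cB^\star)\le|\cB^\star|$, as in \cite[Theorems~6 and~7]{wc}. General sequences give the sharpened puncturing bounds, under the proviso of \cite[Proposition~2]{wc} that no remaining vertex loses all its blocks.

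The covering pass of \cite[Algorithm~3]{wc} produces such a subfamily from a family $\cF$. Until the selected blocks cover all vertices, it selects a block through an uncovered vertex whose degree in $\cF$ is least among the uncovered vertices. Repeating the pass on its own output gives nested covering subfamilies, which must stabilize. The remaining assertion of \cite[Theorem~8]{wc} describes the limit.

\begin{proposition}[Covering fixed points]
If a covering pass on $\cF$ selects every block, then every block of $\cF$ has weight $1$, and so $U(\cF)=|\cF|$.
\end{proposition}

\begin{proof}
The least degree of an uncovered vertex never decreases during the pass. At the last step it is $1$, because all blocks but one have been selected. It is therefore $1$ at every step.
\end{proof}

\section{Greedy Layered Clustering and Attainment}
\label{sec:greedy}

The clustering algorithm of \cite{wc} begins by identifying twins, and the attainment theorem is stated for the resulting family. We accordingly assume from now on that $\cB$ has no twins.

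\begin{algorithm}[Greedy layered clustering \cite{wc}]
\label{alg:greedy}
Initially all vertices are active. While an active vertex remains, perform the following step.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item Let $w$, the current \emph{layer}, be the least degree of an active vertex. Call the active vertices of degree $w$ \emph{candidates}.
\item Select a block containing the largest number of candidates.
\item Make the candidate in this block with the smallest current key $\kappa$ a \emph{root}.
\item Cluster to this root all active vertices that conflict with it. Deactivate them and the root.
\end{enumerate}
Return the set $R_G$ of roots.
\end{algorithm}

The key is $\kappa(v)=(c_w(v),\mathrm{id}(v))$, ordered lexicographically, where $c_w(v)$ counts the candidates sharing a block with $v$. Our proofs hold for any key and for any rule that selects a block containing a candidate. Note that each step leaves the whole selected block inactive.

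\begin{remark}[Agreement with the queue implementation]
Algorithm~4 of \cite{wc} implements these steps with queues. Its weight-1 pass is our layer $1$, since a weight-1 block in a twin-free family has exactly one vertex of degree $1$. It then labels each block by the least degree of its active vertices when last inspected, and empties the label classes in increasing order. While class $w$ is being emptied, every block through an active vertex $v$ has a label between $w$ and $d(v)$. Hence $d(v)\ge w$, and if $d(v)=w$ then all blocks through $v$ are in the current class. So each root has least active degree and absorbs all active vertices that conflict with it, as above.
\end{remark}

Fix a run of the algorithm and a set $D\subseteq V$. Let $\cB^-$ consist of the nonempty sets $B_i^-:=B_i\setminus D$, with weights $w_-(B_i^-)=\min_{v\in B_i^-}d(v)$. Suppose that the supports $\cJ_t:=I(z_t)$ of vertices $z_1,\dots,z_m\in V\setminus D$ partition the index set of $\cB^-$. Write
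\[
Z:=\{z_1,\dots,z_m\},\qquad w_t:=|\cJ_t|=d(z_t).
\]
Conditions (ii) and (iii) below, and the conclusion, are those of \cite[Theorem~9]{wc}. Condition (i) there requires in addition that $v$ be clustered to such a $z_t$ before it can become a root.

\begin{theorem}[Greedy attainment]
\label{thm:main}
Suppose that the following hold.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.15em,label=(\roman*)]
\item For each $v\in D$ there is a $t$ with $\cJ_t\subsetneq I(v)$.
\item $w_-(B_i^-)=w_t$ whenever $i\in\cJ_t$.
\item Whenever $i\in\cJ_t$ and $u\in B_i^-\setminus\{z_t\}$ has degree $w_t$, at least one of the following is true:
\begin{enumerate}[leftmargin=1.8em,itemsep=0.1em,label=(\alph*)]
\item $w_-(B_j^-)<w_t$ for some $j\in I(u)\setminus\cJ_t$;
\item if $u$ is active at the first step that selects a block with index in $\cJ_t$, then $\kappa(z_t)<\kappa(u)$ at that step.
\end{enumerate}
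\end{enumerate}
Then $R_G=Z$ and
\[
|R_G|=U(\cB^-)=\alpha(\cB).
\]
\end{theorem}

\begin{proof}
The set $Z$ is feasible. By (i), Lemma~\ref{lem:count} applies to $\cS=\{I(v):v\notin D\}$. With (ii), this gives
\[
m\le\alpha(\cB)\le U(\cB^-)=\sum_{t=1}^m\frac{|\cJ_t|}{w_t}=m.
\]

Suppose that some root lies outside $Z$. Let $u$ be the first, chosen from the block $B_i$. At that step,
\begin{equation}
\label{eq:active}
\text{every $z_s$ that conflicts with $u$ is active, and hence $w_s\ge d(u)$.}
\end{equation}
Indeed, $z_s$ is not an earlier root, since $u$ is still active. It also conflicts with no earlier root, since those roots lie in $Z$.

By \eqref{eq:active} and (i), $u\notin D$. So each $j\in I(u)$ belongs to some $\cJ_s$, and (ii) and \eqref{eq:active} give
\[
d(u)\ge w_-(B_j^-)=w_s\ge d(u).
\]
Thus every block through $u$ has reduced weight $d(u)$. Taking $t$ with $i\in\cJ_t$, we see that (iii) applies to $u$ and that (a) fails. As $z_t$ is active, no block with index in $\cJ_t$ was selected earlier, so (b) gives $\kappa(z_t)<\kappa(u)$. But $z_t$ is a candidate in $B_i$, contradicting the choice of $u$.

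Hence $R_G\subseteq Z$. A member of $Z$ then conflicts with no root, so it can become inactive only by becoming a root. Therefore $R_G=Z$.
\end{proof}

\begin{example}[Running example: the hypothesis is strictly weaker]
Take $D=\{v\}$ and $Z=\{a,b,c\}$. Condition (i) holds because $I(b)\subsetneq I(v)$. The reduced weights on $I(a),I(b),I(c)$ are $2,3,6$, which is (ii). Condition (iii) is vacuous, since each $p_k$ has degree $10$. Thus $R_G=Z$ and $U(\cB^-)=\alpha(\cB)=3$.

The hypotheses of \cite[Theorem~9]{wc} fail here for every $D$. The prescribed set would have to be the output $\{a,b,c\}$, and then (ii) at $B_6$ forces $v\in D$. However, $v$ is clustered to the first root $a$, and $I(a)\not\subseteq I(v)$.
\end{example}

\section{An Algorithm-Aware Bound}
\label{sec:witness}

Wu and Cong also extract an upper bound from an arbitrary greedy run \cite[Theorem~11]{wc}. They first put an optimum into canonical form by an exchange argument, and then map its remaining vertices injectively to blocks. Their map works on the whole of any feasible set, so this exchange can also be omitted.

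Let $\cB_1$ be the family of weight-1 blocks, and let $X_w$ be the set of vertices deactivated in layer $w$. For $w\ge2$, let $G_w$ be the bipartite incidence graph between $X_w$ and the blocks containing a root of layer $w$. (In \cite{wc} each such block is also labelled by its unique root.) Write $\nu(G_w)$ for the size of a maximum matching.

\begin{proposition}[Witness matching]
For every run of Algorithm~\ref{alg:greedy},
\[
\alpha(\cB)\le|\cB_1|+\sum_{w\ge2}\nu(G_w).
\]
\end{proposition}

\begin{proof}
Map each vertex of a feasible set $R$ to a block containing both it and the root that deactivated it. The map is injective because $R$ is feasible. It sends $R\cap X_1$ into $\cB_1$, and for $w\ge2$ its restriction to $R\cap X_w$ is a matching in $G_w$.
\end{proof}

\section{Conclusion}

Greedy attainment follows from the reciprocal-weight count and a degree comparison at the first wrong root. Both arguments take place in the original hypergraph, so they need no reduction theory and no assumption on where dominated vertices are clustered. The only hypothesis that still refers to the run is the tie-breaking condition (iii)(b). It would be useful to find broad conditions on the supports alone that guarantee it.

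\begin{thebibliography}{9}

\bibitem{ck}
D.~Cullina and N.~Kiyavash.
Generalized sphere-packing and sphere-covering bounds on the size of codes for combinatorial channels.
arXiv:1405.1464, 2014.

\bibitem{fvy}
A.~Fazeli, A.~Vardy, and E.~Yaakobi.
Generalized sphere packing bound.
arXiv:1401.6496, 2014.

\bibitem{kk}
A.~A. Kulkarni and N.~Kiyavash.
Nonasymptotic upper bounds for deletion correcting codes.
\emph{IEEE Transactions on Information Theory}, 59(8):5115--5130, 2013.

\bibitem{vnm}
J.~von Neumann and O.~Morgenstern.
\emph{Theory of Games and Economic Behavior}.
Princeton University Press, 1944.

\bibitem{wc}
Y.~Wu and J.~Cong.
Maximum strong independent sets in hypergraphs: Reductions, bounds, and greedy certificates.
arXiv:2609.17951, 2026.

\end{thebibliography}

\end{document}
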